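# Sharp Efficiency Bounds for Robust Estimation of Weighted Estimands

Claude

*Autonomous unpublished manuscript*

**Abstract.** When readers disagree about how to weight $K$ group-level effects, Vilfort (2026) proposes reporting the fixed-weight average with the smallest worst-case bias. I determine how much can be gained by allowing arbitrary estimators, assuming normal estimates with known covariance and a compact convex class of weights. Under a bound on generalized least squares heterogeneity, the ratio of the best fixed-weight worst-case mean squared error to the minimax one has supremum exactly $2-2/K$ for $K\ge20$. It is at most $1.9$ for smaller $K$. Over all convex parameter spaces and all $K$, the supremum is exactly $9$. Both results extend the classical bound of $1.25$ for a single estimand. For the truncated simplex around equal weights, with independent and equally precise estimates, I find the minimax risk to first order as $K\to\infty$. In that limit, one explicit estimator comes within a factor of about $1.178$ of the minimax excess risk for every heterogeneity bound of at least one, and no estimator does better. The corresponding factor for Vilfort's estimator is $2$.

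## 1 Introduction

Event studies and multisite experiments produce many group-level estimates, which researchers summarize with a weighted average. Under heterogeneous effects, readers who prefer different weights have different estimands, and one reported number must serve all of them.

Vilfort (2026) represents this disagreement by a class of weights. The proposed *robust estimator* uses the weights at the center of the smallest ball containing the class. It minimizes worst-case bias under every bound on heterogeneity, but the comparison covers only weights that do not respond to the estimated effects.

With a single estimand, that restriction costs little. Over any convex parameter space, the best affine estimator has worst-case mean squared error within a factor $1.25$ of the minimax risk (Donoho, 1994). In this paper, I find what replaces $1.25$ when the estimand is ambiguous. I maintain Vilfort's normal model with known covariance throughout.

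The starting point is geometric. The worst-case bias of fixed weights depends on the *radius* of the class. With enough heterogeneity, data-dependent weights replace the radius with half the *diameter*. Jung's theorem bounds the resulting gain in squared bias by $2-2/K$, where $K$ is the number of groups.

Nonlinear estimators can also reduce variance, so one might expect the two gains to compound. My first main result shows that they do not. Under Vilfort's heterogeneity bound and for $K\ge20$, the factor $2-2/K$ bounds the gain in mean squared error for every class, covariance matrix, and level of heterogeneity, and it is sharp. My second main result shows that the sharp factor over general convex parameter spaces is $9$.

I then ask how much heterogeneity is needed to realize the gain when $K$ is large. For the least favorable classes, squared heterogeneity must be at least of order $K$. For the truncated simplex around equal weights, with independent and equally precise estimates, the gain begins at $2\log K$ and is complete at $4\log K$. For that class I also find the exact asymptotic cost of not knowing the heterogeneity bound.

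The single-estimand theory is due to Ibragimov and Khasminskii (1985), Donoho, Liu, and MacGibbon (1990), and Donoho (1994). I use their method of one-dimensional subproblems. Armstrong and Kolesár (2021), Kwon and Sun (2025), and Lau (2026) choose minimax weights for treatment effects. Cai and Low (2004) show that linear estimators can fail badly on nonconvex parameter spaces, whereas all parameter spaces here are convex. Song (2014) justifies midpoints for interval-identified parameters under a local regret criterion. Juditsky and Nemirovski (2018) and Foucart (2025) study the estimation of maxima and minima of linear functionals. Filmus, Moran, and Nesterova (2026) use Jung's theorem for reconstruction from approximate linear queries. To my knowledge, sharp comparisons of linear and nonlinear risk for a class of estimands have not been obtained before.

Section 2 gives the setting. Section 3 compares radius and diameter. Section 4 states the two sharp bounds. Section 5 treats many groups, and Section 6 concludes. Proofs are in the appendices.

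## 2 Model Setting

There are $K\ge2$ groups with effects $\theta\in\mathbb R^K$. Let $\mathcal W=\{w:\mathbf 1'w=1\}$. A reader with weights $\lambda\in\Lambda$ has estimand $\lambda'\theta$. The following assumptions, taken from Vilfort (2026), hold throughout.

**Assumption 1.** The researcher observes $\hat\theta\sim N(\theta,\Sigma)$ and knows the positive definite matrix $\Sigma$.

**Assumption 2.** The class $\Lambda$ is a nonempty compact convex subset of $\mathcal W$.

### 2.1 Heterogeneity and Disagreement

Write $\|v\|_\Sigma=\sqrt{v'\Sigma v}$ and $\sigma_w=\|w\|_\Sigma$. The generalized least squares (GLS) weights $w_{\rm GLS}$ minimize $\sigma_w$ over $\mathcal W$. They give the estimator $\hat\tau_{\rm GLS}$, with variance $\sigma_{\rm GLS}^2$. Heterogeneity and its parameter space are

$$H(\theta)=\min_{\gamma\in\mathbb R}\|\theta-\gamma\mathbf 1\|_{\Sigma^{-1}},\qquad \Theta^\eta=\{\theta:H(\theta)\le\eta\},\quad \eta>0.$$

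The radius and diameter of the class are

$$R=\min_{w\in\mathcal W}\max_{\lambda\in\Lambda}\|\lambda-w\|_\Sigma,\qquad D=\max_{\lambda_1,\lambda_2\in\Lambda}\|\lambda_1-\lambda_2\|_\Sigma .$$

The minimizer $w^*$ lies in $\Lambda$. Vilfort's robust estimator is $\hat\tau^*=w^{*\prime}\hat\theta$, and its worst-case bias on $\Theta^\eta$ is $\eta R$. Since $\mathcal W$ has dimension $K-1$, Jung's (1901) theorem gives

$$\frac{D^2}{4}\le R^2\le\Big(2-\frac2K\Big)\frac{D^2}{4}.\tag{1}$$

**Example (Bounded Variance).** A nonempty class $\{\lambda\in\mathcal W:\sigma_\lambda\le\bar\sigma\}$ is a ball centered at $w_{\rm GLS}$, so $R=D/2$. △

**Example (Truncated Simplex).** Given nonnegative baseline weights $w$ and $\epsilon\in(0,1]$, this class is $\{\lambda\in\mathcal W:\lambda\ge(1-\epsilon)w\}$. If $\Sigma=\sigma^2I$, then $R^2=\epsilon^2\sigma^2(1-1/K)$ and $D^2=2\epsilon^2\sigma^2$. The upper bound in (1) is then attained. △

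### 2.2 Risk

An estimator is any measurable function $\delta$ of $\hat\theta$. Its worst-case risk is

$$\mathcal R(\delta,\Theta)=\sup_{\theta\in\Theta}\max_{\lambda\in\Lambda}\mathbb E_\theta\big[(\delta-\lambda'\theta)^2\big].$$

Every estimator has risk at least $\sigma^2_{\rm GLS}$ on $\Theta^\eta$, so I work with the *excess risk* $r(\delta,\eta)=\mathcal R(\delta,\Theta^\eta)-\sigma_{\rm GLS}^2$. Define

$$r_{\rm fix}(\eta)=\min_{w\in\mathcal W}r(w'\hat\theta,\eta),\qquad r_{\rm all}(\eta)=\inf_\delta r(\delta,\eta).$$

The robust estimator attains $r_{\rm fix}$ up to a term that does not depend on $\eta$:

$$\eta^2R^2\le r_{\rm fix}(\eta)\le r(\hat\tau^*,\eta)=\eta^2R^2+\sigma_{w^*}^2-\sigma_{\rm GLS}^2.\tag{2}$$

## 3 Radius versus Diameter

Consider the *midpoint estimator*

$$\hat\tau_{\rm mid}=\tfrac12\Big(\max_{\lambda\in\Lambda}\lambda'\hat\theta+\min_{\lambda\in\Lambda}\lambda'\hat\theta\Big).$$

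It is a weighted average with data-dependent weights in $\Lambda$, and it does not use $\eta$.

**Proposition 1.** *Every estimator with finite mean has worst-case bias at least $\eta D/2$ on $\Theta^\eta$, and $r_{\rm all}(\eta)\ge\eta^2D^2/4$. For every $\theta$,*

$$\max_{\lambda\in\Lambda}\big|\mathbb E_\theta[\hat\tau_{\rm mid}]-\lambda'\theta\big|\le\frac D2\sqrt{H(\theta)^2+K-1},\qquad {\rm Var}_\theta(\hat\tau_{\rm mid})\le\max_{\lambda\in\Lambda}\sigma_\lambda^2 .$$

*Hence, for fixed $(\Sigma,\Lambda)$ with $D>0$, as $\eta\to\infty$,*

$$\frac{r(\hat\tau_{\rm mid},\eta)}{r_{\rm all}(\eta)}\to1,\qquad \frac{r_{\rm fix}(\eta)}{r_{\rm all}(\eta)}\to\frac{4R^2}{D^2}.$$

*Proof.* See Appendix B.1. ∎

With fixed heterogeneous effects, $H(\theta)$ grows like the square root of the sample size. Thus $\eta\to\infty$ is the ordinary large-sample limit. Proposition 1 is consistent with the asymptotic optimality result in Vilfort (2026, Section 5.5). The richness condition there holds a competitor's limiting weights fixed while $\theta$ moves to a least favorable direction.

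**Remark 1 (Smooth Weights).** The midpoint can have kinks, but they can be removed at every heterogeneous $\theta$. Any Euclidean set of diameter $D$ lies in a convex body of constant width $D$ (Eggleston, 1958, Chapter 7). Enlarge $\Lambda$ to such a body in $(\mathcal W,\|\cdot\|_\Sigma)$, which leaves the bias bound unchanged. Its support function $h$ satisfies $h(\theta)+h(-\theta)=DH(\theta)$. Convex functions with a differentiable sum are differentiable, so the new midpoint is continuously differentiable wherever $H(\theta)>0$. The delta method therefore applies there. The resulting weights may lie outside $\Lambda$. △

The next result identifies when fixed weights cannot be improved at all.

**Proposition 2.** *Fix $\eta>0$ and $w\in\mathcal W$. Then $r(w'\hat\theta,\eta)=r_{\rm all}(\eta)$ if and only if $w=w_{\rm GLS}$ and $\max_{\lambda\in\Lambda}\|\lambda-w_{\rm GLS}\|_\Sigma=D/2$.*

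*Proof.* See Appendix B.2. ∎

**Example (Bounded Variance, continued).** Vilfort shows that GLS is minimax among fixed-weight estimators. By Proposition 2, it is minimax among all estimators. △

**Example (Truncated Simplex, continued).** Let $\Sigma$ be diagonal and $K\ge3$. The midpoint of a longest edge is at squared distance $D^2/4+\epsilon^2\Sigma_{kk}$ from each other vertex $k$. Thus $R>D/2$, and fixed weights are not minimax at any $\eta$ or in the limit. △

## 4 Bounding the Gain over Fixed Weights

### 4.1 Bounded Heterogeneity

**Proposition 3.** *For every $\Sigma$, $\Lambda$, and $\eta>0$,*

$$r_{\rm fix}(\eta)\le\Big(2-\frac{2}{\max\{K,20\}}\Big)\,r_{\rm all}(\eta).$$

*The same inequality holds for total risks. For each $K\ge20$, the constant is the best possible in both versions.*

*Proof.* See Appendix B.3. ∎

When $w^*=w_{\rm GLS}$, the bound follows from (1), (2), and Proposition 1. The difficulty arises when bias and variance favor different weights. The fixed-weight risk then has two parts: disagreement among the least favorable readers, and the risk of estimating their average estimand. Applying Jung's bound to the first and Donoho's to the second gives only $2+1.25$.

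The proof uses subproblems along which the reader changes with the parameter, so that one estimator must incur both costs. It then averages over pairs of readers, weighting each pair by its squared distance.

Some restriction on $K$ is needed. For $K=2$ the expression $2-2/K$ equals one, which Proposition 2 rules out as a bound. I have not determined the sharp constant for $K<20$.

### 4.2 General Convex Parameter Spaces

Researchers may instead restrict $\theta$ through Lipschitz bounds, monotonicity, or bounds on its range. An estimator is *affine* if it has the form $v_0+v'\hat\theta$. If $\Theta=-\Theta$ and $\Theta$ is invariant to adding constants, it suffices to consider $v_0=0$ and $v\in\mathcal W$.

**Proposition 4.** *For every $K$, $\Sigma$, $\Lambda$, and nonempty convex $\Theta\subseteq\mathbb R^K$,*

$$\inf_{\delta\ {\rm affine}}\mathcal R(\delta,\Theta)\le9\,\inf_\delta\mathcal R(\delta,\Theta).$$

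*No smaller constant holds for all $K$. This remains true if $\Sigma$ is diagonal, $\Lambda$ is a face of the simplex, and $\Theta$ only bounds differences between effects.*

*Proof.* See Appendix B.4. ∎

The factor $3$ in root mean squared error comes from a triangle inequality like the one for the $k$-supplier problem (Hochbaum and Shmoys, 1986). The proof shows that sampling noise adds nothing to it.

## 5 Large-K Asymptotics

### 5.1 Least Favorable Classes

Proposition 1 attains the half-diameter bound when $\eta^2$ is large relative to $K$. For general classes, this requirement cannot be weakened. Let $\Gamma(K,\eta)$ be the supremum of $r_{\rm all}(\eta)/(\eta^2D^2/4)$ over all $(\Sigma,\Lambda)$ with $w_{\rm GLS}\in\Lambda$ and $D>0$.

**Proposition 5.** *Let $K,\eta\to\infty$. If $\eta^2/K\to\infty$, then $\Gamma(K,\eta)\to1$. If $\eta^2/K\to c\in[0,\infty)$, then, with $1/0=\infty$,*

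$$\frac{2}{1+\sqrt{c/(1+c)}}\le\liminf\Gamma(K,\eta)\le\limsup\Gamma(K,\eta)\le\min\Big\{2,\,1+\frac1c\Big\}.$$

*Proof.* See Appendix B.5. ∎

At $c=0$ both bounds equal two. By (1) and (2), there are then classes with $4R^2/D^2\to2$ for which Vilfort's estimator is nonetheless asymptotically minimax among all estimators.

### 5.2 The Truncated Simplex

The truncated simplex needs far less heterogeneity. Define

$$m_K(\eta)=\begin{cases}\eta^2,&\eta^2\le2\log K,\\ 2\log K,&2\log K\le\eta^2\le4\log K,\\ \eta^2/2,&\eta^2\ge4\log K,\end{cases}\qquad \kappa=\frac{1+\sqrt2}{1+\sqrt{3/2}} .$$

One attraction of $\hat\tau^*$ is that it does not use $\eta$. I compare estimators with this property by their largest risk ratio across bounds, as in Armstrong, Kline, and Sun (2025).

Let $f$ be the continuous function that vanishes on $[0,1]$, rises linearly to $f(\sqrt2)=\sqrt2-\kappa$, and has slope $1/2$ thereafter. Put $T=\sqrt{2\log K}$ and $\bar T=T+\sqrt T$. For $\Sigma=\sigma^2I$, let $\hat\tau_{\rm EW}$ be the equally weighted mean and set

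$$\hat h=\max_k\frac{\hat\theta_k-\hat\tau_{\rm EW}}\sigma,\qquad \hat g=\max_k\frac{\hat\tau_{\rm EW}-\hat\theta_k}\sigma,\qquad \hat\tau_{\rm ad}=\hat\tau_{\rm EW}+\epsilon\sigma\bar T\big[f(\hat h/\bar T)-f(\hat g/\bar T)\big].$$

This estimator equals $\hat\tau_{\rm EW}$ when no group stands out. It equals the midpoint when both extremes are large.

**Proposition 6.** *Let $\Sigma=\sigma^2I$, and let $\Lambda$ be the truncated simplex around equal weights with $\epsilon\in(0,1]$. As $K\to\infty$:*

*(i) $r_{\rm all}(\eta)/(\epsilon^2\sigma^2m_K(\eta))\to1$, uniformly over $\eta>0$.*

*(ii) The smallest achievable risk ratio satisfies*

$$\inf_\delta\ \sup_{\eta\ge1}\frac{r(\delta,\eta)}{r_{\rm all}(\eta)}\to\kappa^2\approx1.178 .$$

*The estimator $\hat\tau_{\rm ad}$ attains this limit. For $\hat\tau^*=\hat\tau_{\rm EW}$, the supremum tends to $2$.*

*Proof.* See Appendix B.6. ∎

## 6 Conclusion

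In the normal model with bounded GLS heterogeneity, no estimator can halve the worst-case risk of the best fixed weights. Vilfort's estimator is exactly minimax for the bounded variance class, while for the homoskedastic truncated simplex its risk can be nearly halved. Other convex restrictions can make fixed weights up to nine times worse than optimal. Two constants remain undetermined: the sharp factor in Proposition 3 for $K<20$, and the limit in Proposition 5 for $0<c<\infty$.

## Appendix A Supplementary Lemmas

Let $d=K-1$, and let the columns of $P$ be an orthonormal basis of $(\Sigma^{-1/2}\mathbf 1)^\perp$. Set

$$X=P'\Sigma^{-1/2}\hat\theta,\qquad u=P'\Sigma^{-1/2}\theta,\qquad \gamma=w_{\rm GLS}'\theta,\qquad a(\lambda)=P'\Sigma^{1/2}\lambda .$$

Write $|\cdot|$ for the Euclidean norm. Then $X\sim N(u,I_d)$ is independent of $\hat\tau_{\rm GLS}\sim N(\gamma,\sigma_{\rm GLS}^2)$. Also $|u|=H(\theta)$ and $\lambda'\theta=\gamma+a(\lambda)'u$. The map $a$ is an affine isometry from $(\mathcal W,\|\cdot\|_\Sigma)$ onto $\mathbb R^d$ with $a(w_{\rm GLS})=0$. With $A=a(\Lambda)$ and $b=a(w)$,

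$$r(w'\hat\theta,\eta)=|b|^2+\eta^2\max_{a\in A}|a-b|^2.\tag{3}$$

**Lemma 1.** *The estimator $\hat\tau_{\rm GLS}+\bar\delta(X)$ has excess risk $\sup_{|u|\le\eta,\,a\in A}\mathbb E_u[(\bar\delta(X)-a'u)^2]$. For any $\delta$ and $\iota>0$, some estimator of this form has excess risk at most $r(\delta,\eta)+\iota$ for all $\eta$.*

*Proof.* The first claim follows from independence. For the second, assume $\delta$ has finite risk for some $\eta$, and give $\gamma$ a $N(0,v)$ prior. The function $\bar\delta(X)=\mathbb E[\delta-\gamma\mid X]$ does not depend on $u$, and

$$\mathbb E[(\delta-\gamma-a'u)^2]=\mathbb E[{\rm Var}(\delta-\gamma\mid X)]+\mathbb E_u[(\bar\delta(X)-a'u)^2].$$

The first term is at least ${\rm Var}(\gamma\mid\hat\tau_{\rm GLS})$, which tends to $\sigma_{\rm GLS}^2$ as $v\to\infty$. ∎

Outside Appendix B.4, I therefore consider the estimation of $a'u$ from $X$.

**Lemma 2.** *Let $\psi(s)$ be the minimax mean squared error for $t\in[-1,1]$ given $Y\sim N(st,1)$. Then $\psi(s)$ is at least each of*

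$$\frac{4}{5(1+s^2)},\qquad \frac{e^{-s^2/2}}{\sqrt{1+s^2}},\qquad \frac1{1+\frac32s^2}.$$

*Proof.* The first bound is the theorem of Donoho, Liu, and MacGibbon (1990) that the linear minimax risk $1/(1+s^2)$ is at most $1.25\,\psi(s)$.

For the second, the uniform prior on $\{\pm1\}$ has Bayes risk $e^{-s^2/2}\,\mathbb E[1/\cosh(sZ)]$, where $Z$ is standard normal. Now use $\cosh x\le e^{x^2/2}$.

The third follows from the first when $s\ge1$. When $s\le1$, it follows from the second, because $e^{s^2}(1+s^2)\le(1+2s^2)(1+s^2)\le(1+\frac32s^2)^2$. ∎

**Lemma 3.** *Let $N=r_{\rm all}(\eta)/\eta^2$ and $\nu=\frac32\eta^2$. For every $a\in A$,*

$$N\ge\frac{4|a|^2}{5(1+\eta^2)}.\tag{4}$$

*Suppose $m\pm e\in A$ with $e\neq0$. Let $m_1$ and $m_2$ be the lengths of the components of $m$ parallel and orthogonal to $e$. Then, for every $p\in[0,1]$,*

$$N\ge(1-p)|e|^2+\frac{p\,m_1^2}{1+p\nu}+\frac{m_2^2}{1+\nu}.\tag{5}$$

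*Proof.* For (4) with $a\ne0$, apply Lemma 2 to $u=\eta ta/|a|$.

For (5), take $x,y$ with $|x\pm y|\le1$, $e'x\ge0$, and $m'y\ge0$. Consider $u_t=\eta(x+ty)$ for $|t|\le1$. I claim that

$$N\ge\psi(\eta|y|)\,(e'x+m'y)^2.\tag{6}$$

If $e'x<|e'y|$, one of the readers $m\pm e$ has an estimand that is affine in $t$ with slope $\eta(m'y+|e'y|)$. This gives (6).

If $e'x\ge|e'y|$, then

$$(e'x+te'y)\pm(e'y+te'x)=(1\pm t)(e'x\pm e'y)\ge0 .$$

Hence some $z_t\in[-1,1]$ satisfies $z_t(e'x+te'y)=e'y+te'x$. The reader $m+z_te$ belongs to $A$, and

$$(m+z_te)'u_t=\eta\big[m'x+e'y+t(e'x+m'y)\big].$$

This is again affine in $t$, which proves (6).

Now let $x$ have length $x_1$ in the direction of $e$. Let $y$ have lengths $y_1,y_2$ in the directions of the two components of $m$, with $y_i=0$ if $m_i=0$. Rescale so that $\max|x\pm y|=1$. Then (6) and Lemma 2 give

$$N\ge\frac{(|e|x_1+m_1y_1+m_2y_2)^2}{(x_1+y_1)^2+y_2^2+\nu(y_1^2+y_2^2)}.$$

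For $0<p<1$, bound $(x_1+y_1)^2$ by $x_1^2/(1-p)+y_1^2/p$. Maximizing over $x_1,y_1,y_2\ge0$ gives (5). The cases $p=0,1$ follow by continuity. ∎

The last lemma records two standard facts.

**Lemma 4.** *(i) Suppose $a'u$ equals $t_0$ under one prior on $(u,a)$ and $t_1$ under another. Let ${\rm TV}$ be the total variation distance between the induced laws of $X$. The average risks $r_0,r_1$ of any estimator satisfy $\sqrt{r_0}+\sqrt{r_1}\ge|t_1-t_0|\sqrt{1-{\rm TV}}$.*

*(ii) If $\ell_1,\dots,\ell_n$ are i.i.d., nonnegative, and have mean one, then for $L>0$,*

$$\mathbb E\Big|\frac1n\sum_i\ell_i-1\Big|\le\sqrt{L/n}+2\,\mathbb E[\ell_11\{\ell_1>L\}].$$

*Proof.* For (i), use the triangle inequality in $L^2$ of the minimum of the two densities. For (ii), split each $\ell_i$ at $L$ and note that $\ell_i1\{\ell_i\le L\}$ has variance at most $L$. ∎

## Appendix B Proofs of the Propositions

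### B.1 Proof of Proposition 1

Assume $D>0$ for the lower bounds, which are otherwise trivial. Take $a_1,a_2\in A$ at distance $D$, and set $u=\eta(a_1-a_2)/D$. The two estimands differ by $\eta D$. This gives the bias bound and, with Lemma 1, the risk bound.

For $\lambda\in\Lambda$, we have $|\hat\tau_{\rm mid}-\lambda'\hat\theta|\le D|X|/2$. Take expectations and use $\mathbb E|X|\le\sqrt{|u|^2+d}$. The variance bound is the Gaussian Poincaré inequality, since $\hat\tau_{\rm mid}$ is Lipschitz in $\Sigma^{-1/2}\hat\theta$ with constant $\max_\lambda\sigma_\lambda$. The limits follow from these bounds and (2). ∎

### B.2 Proof of Proposition 2

Sufficiency follows from (3) and Proposition 1. For necessity, let $\rho=\max_{a\in A}|a|$ and suppose $b'X$ is minimax.

If $b\ne0$, clipping $b'X$ to $[-\eta\rho,\eta\rho]$ strictly lowers its risk at every $(u,a)$. By continuity and compactness, it lowers the maximum. Hence $b=0$.

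Let $S=\{a\in A:|a|=\rho\}$. If $\rho\neq D/2$, then $\rho>D/2$, and the compact sets $S$ and $-S$ are disjoint. By the Weierstrass theorem, some polynomial $q$ is positive on $\eta S/\rho$ and negative on $-\eta S/\rho$. Choose a polynomial $\tilde q$ with $\mathbb E_u[\tilde q(X)]=q(u)$. The risk of $t\tilde q(X)$ is

$$(a'u)^2-2t(a'u)q(u)+O(t^2),$$

uniformly over $|u|\le\eta$ and $a\in A$. The first term is maximized only at $a\in S$ and $u=\pm\eta a/\rho$, where $(a'u)q(u)>0$. By compactness, a small $t>0$ lowers the maximum risk, which is a contradiction. ∎

### B.3 Proof of Proposition 3

Sharpness follows from Proposition 1 and the truncated simplex with $\Sigma=I$. The inequality for total risks follows by adding $\sigma_{\rm GLS}^2$. It remains to prove the inequality for excess risks.

**Least favorable readers.** Let $\alpha=1/(1+\eta^2)$. In (3), replace the maximum by an expectation under a distribution $\mu$ on $A$. By projection, $b$ can be restricted to the convex hull of $A\cup\{0\}$. The minimax theorem then gives a saddle point $(b,\mu)$.

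Let $\bar a$ and $C$ be the mean and covariance of $\mu$. Put $V={\rm tr}\,C$, $M=|\bar a|^2$, and $Q=\alpha M$. Optimality of $b$ gives

$$b=(1-\alpha)\bar a,\qquad r_{\rm fix}(\eta)/\eta^2=V+Q .$$

Optimality of $\mu$ makes $|a-b|$ constant on its support. With $x=a-\bar a$, it follows that on the support,

$$|a-b|^2=V+\alpha^2M,\qquad |x|^2=V-2\alpha\,\bar a'x.\tag{7}$$

Let $j=1/(\max\{K,20\}-1)$, so that $(1+j)/2\le10/19$. The goal is

$$N\ge\tfrac12(1+j)(V+Q).\tag{8}$$

If $V=0$, this follows from (4). Otherwise define

$$F={\rm tr}(C^2)/V^2,\qquad \xi=\bar a'C\bar a/(VM),$$

with $\xi=0$ if $M=0$. Then $j\le1/d\le F\le1$ and $0\le\xi\le\sqrt F$.

**Averaging over pairs.** Draw $a_1,a_2$ independently from $\mu$. Set $e=(a_1-a_2)/2$, $m=(a_1+a_2)/2$, and $x_i=a_i-\bar a$. Then $\mathbb E|e|^2=V/2$.

By (7), $4|e|^2=2V-2\alpha\bar a'(x_1+x_2)-2x_1'x_2$. The three terms are orthogonal in $L^2$, so

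$$\frac{\mathbb E|e|^4}{\mathbb E|e|^2}=\frac V2(1+F)+\alpha^2\xi M .$$

Since $|a_1-b|=|a_2-b|$, we have $m'e=b'e$. Therefore

$$\frac{\mathbb E[|e|^2m_1^2]}{\mathbb E|e|^2}=(1-\alpha)^2\xi M .$$

Finally, $4|e|^2m_2^2=|a_1|^2|a_2|^2-(a_1'a_2)^2$ has mean $(V+M)^2-{\rm tr}[(C+\bar a\bar a')^2]$. Hence

$$\frac{\mathbb E[|e|^2m_2^2]}{\mathbb E|e|^2}=\frac V2(1-F)+(1-\xi)M .$$

Multiply (5) by $|e|^2$ and take expectations. Pairs with $e=0$ contribute nothing. With $\beta=1/(1+\nu)$, the result is

$$N\ge\frac V2\Big[(1-p)(1+F)+\beta(1-F)\Big]+Q\Big[\frac\beta\alpha(1-\xi)+\alpha\xi(1-p)+(1-\alpha)\xi\frac{p\eta^2}{1+p\nu}\Big].\tag{9}$$

**Case 1: $\eta^2\ge6$.** Here $\nu\ge9$, $\beta\le1/10$, and $\beta/\alpha\ge2/3$. Choose

$$p=\frac{F-j+\beta(1-F)}{1+F}\ge0 .$$

The coefficient of $V$ in (9) is then exactly $(1+j)/2$. Moreover,

$$1-p-\frac{1+j}2=\frac{(1-F)(1+j-2\beta)}{2(1+F)}\ge0 .$$

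The coefficient of $Q$ is at least

$$\alpha\Big[\frac23(1-\xi)+\xi(1-p)\Big]+(1-\alpha)\Big[\frac23\Big(1-\frac{\xi}{1+p\nu}\Big)\Big].$$

The first bracket is at least $(1+j)/2$. The second is at least $10/19$ provided that $1+p\nu\ge4.75\,\xi$. This condition holds because

$$(1+F)(1+p\nu)=2+\nu(F-j)-\beta(1-F)\ge1.42+9F\ge4.75(\sqrt F+F)\ge4.75\,\xi(1+F).$$

The middle inequality uses the negative discriminant of $4.25z^2-4.75z+1.42$. This proves (8).

**Case 2: $\eta^2\le6$.** Here $\alpha\ge1/7$, $\beta\ge1/10$, and $\beta/\alpha\ge7/10$. Setting $p=0$ in (9) and using $F\ge\xi^2$ gives

$$N-\frac{10}{19}(V+Q)\ge V\Big(\frac9{380}+\frac9{20}\xi^2\Big)+Q\Big(\frac{33}{190}-\frac{39}{70}\xi\Big).$$

The right side is nonnegative if $\xi\le0.31$. It is also nonnegative if $Q\le9V/8$. Indeed, it is affine in $Q$ and positive at $Q=0$. At $Q=9V/8$ it is at least $V(0.45\xi^2-0.627\xi+0.219)$, and this quadratic has negative discriminant.

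Suppose finally that $\xi>0.31$ and $Q>9V/8$. Then $\alpha^2M=\alpha Q\ge V/8$, so (7) gives $|a-b|\le3\alpha\sqrt M$ on the support of $\mu$. Since $a-b=x+\alpha\bar a$, the variable $z=\bar a'x$ is at least $-4\alpha M$. It has mean zero and variance $\xi VM$.

Let $z_{\max}$ be the maximum of $z$ on the support. The inequality $\mathbb E[(z_{\max}-z)(z+4\alpha M)]\ge0$ gives $z_{\max}\ge\xi V/(4\alpha)$. By (7), $|a|^2=V+M+2(1-\alpha)z$. Applying (4) at $z_{\max}$ yields

$$N\ge\frac45\Big[Q+V\Big(\alpha+\frac{(1-\alpha)\xi}2\Big)\Big]\ge\frac45\Big[Q+\frac{1+3\xi}7V\Big]\ge0.8\,Q+0.22\,V .$$

For $Q\ge9V/8$, this is at least $\frac{8.96}{17}(V+Q)>\frac{10}{19}(V+Q)$. Thus (8) holds in every case. ∎

### B.4 Proof of Proposition 4

**Upper bound.** Suppose the minimax risk is finite, and let $\rho$ exceed its square root. Some estimator is within $\rho$ of every estimand in $L^2$. Fixing $\lambda_0\in\Lambda$, it follows that $|(\lambda-\lambda_0)'\theta|\le2\rho$ on $\Lambda\times\Theta$.

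Let $\Delta=(\Theta-\Theta)/2$ and $B(v)=\sup_{y\in\Delta}(\lambda_0-v)'y$. With a suitable intercept, $v_0+v'\hat\theta$ has bias at most $B(v)$ for $\lambda_0'\theta$. Its risk over the whole class is thus at most $\|v\|_\Sigma^2+(B(v)+2\rho)^2$. It suffices to show that the convex set

$$\mathcal C=\{(p,q):p\ge\|v\|_\Sigma\text{ and }q\ge B(v)+2\rho\text{ for some }v\}$$

is within distance $3\rho$ of the origin.

For $s>0$, define $\Omega(s)=\sup\{\lambda_0'y:y\in\Delta,\ \|y\|_{\Sigma^{-1}}\le s\}$. When the relative interiors of two convex sets meet, the support function of their intersection is the infimal convolution of their support functions (Rockafellar, 1970, Corollary 16.4.1). Here they meet at zero, so

$$\inf_{(p,q)\in\mathcal C}(sp+q)=\Omega(s)+2\rho .$$

Each $y\in\Delta$ gives a segment in $\Theta$ with endpoints $\theta_0\pm y$. Lemma 2 implies $\psi(s)\ge e^{-s^2}$, so $\Omega(s)\le\rho e^{s^2/2}$. Also $\Omega(s)\le s\,\Omega(1)$ for $s\ge1$, by scaling. These bounds imply

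$$\Omega(s)+2\rho\le3\rho\sqrt{1+s^2}.\tag{10}$$

For $s\le1$, this holds because $3\sqrt{1+s^2}-e^{s^2/2}-2$ is concave in $s^2$ and nonnegative at both endpoints. For $s\ge1$, use $s\sqrt e+2\le\sqrt{e+4}\,\sqrt{1+s^2}$.

Let $(p_0,q_0)$ be the point of the closure of $\mathcal C$ nearest the origin, and let $n_0$ be its norm. Then $q_0>0$, and $p_0p+q_0q\ge n_0^2$ on $\mathcal C$. Letting $s\downarrow p_0/q_0$ in (10) gives $n_0^2\le3\rho n_0$, as required.

**Sharpness.** For $n\ge3$, take $n$ groups indexed by $i$, each with variance $n^4$. Add $\binom n2$ groups indexed by unordered pairs $ij$, each with variance $n^{-4}$. All estimates are independent. Let $\Lambda$ be the simplex on the first $n$ groups, and let

$$\Theta=\{\theta:|\theta_{ij}-\theta_i|\le1\text{ for all }i\ne j\}.$$

Fix $l$. We have $\min_j\theta_{lj}\ge\theta_l-1$. We also have $\min_j\theta_{ij}\le\theta_l+1$ for every $i$, since some pair contains both $i$ and $l$. Hence $\max_i\min_j\theta_{ij}$ is within one of every estimand. The largest noise term among the pairs has $L^2$ norm at most $1/n$. The estimator $\max_i\min_j\hat\theta_{ij}$ therefore has risk at most $(1+1/n)^2$.

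Among affine estimators it suffices to consider $w'\hat\theta$ with $w\in\mathcal W$. Let $W$ be the total weight on the first $n$ groups, so the variance is at least $n^3W^2$. Define $\theta^{(l)}\in\Theta$ to equal $0$ at $l$, $1$ at pairs containing $l$, $2$ at other singletons, and $3$ at other pairs. The bias for the estimand $\theta_l$ at $\theta^{(l)}$, averaged over $l$, is $3-4/n-(1-2/n)W$. The risk is thus at least

$$\min_W\Big\{n^3W^2+\big(3-4/n-(1-2/n)W\big)^2\Big\}\ge\frac{(3-4/n)^2}{1+n^{-3}} .$$

Letting $n\to\infty$ proves sharpness. ∎

### B.5 Proof of Proposition 5

Since $0\in A$, every $a\in A$ has $|a|\le D$. Proposition 1, (1), and (2) give

$$1\le\Gamma(K,\eta)\le\min\{1+(K+3)/\eta^2,\ 2+4/\eta^2\}.$$

The lower bound uses the random coding argument of Han and Verdú (1993). Fix $c<c_1<c_2$ and $s\in(\sqrt{c_2/(1+c_2)},1)$. Draw $n=\lceil(1+c_2)^{d/2}\rceil$ independent uniform unit vectors $a_i$. Let $p_i$ be the density of $N(\eta a_i,I)$, and let $\bar p=\mathbb E[p_1]$, which is symmetric about zero. Let $q$ be the density of $N(0,(1+c)I)$.

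For $X=\eta a_1+Z$ with $Z\sim N(0,I)$,

$$\frac1d\log\frac{p_1(X)}{q(X)}=\frac{\log(1+c)}2-\frac{|Z|^2}{2d}+\frac{|X|^2}{2d(1+c)}\to\frac{\log(1+c)}2$$

in probability. Since $X$ has density $\bar p$, Markov's inequality gives $\mathbb P\{q(X)/\bar p(X)>d\}\le1/d$. Therefore $\mathbb P\{p_1(X)/\bar p(X)>L\}\to0$ for $L=(1+c_1)^{d/2}=o(n)$. Apply Lemma 4(ii) to $p_i(x)/\bar p(x)$ at each $x$ and integrate against $\bar p$. This yields

$$\mathbb E\int\Big|\frac1n\sum_ip_i-\bar p\Big|\to0 .$$

Delete every $a_i$ with $a_i'a_l<-s$ for some $l$. The density of $a_1'a_2$ at $t$ is at most $\sqrt d\,(1-t^2)^{(d-3)/2}$. The expected fraction deleted is thus at most $n\sqrt d\,(1-s^2)^{(d-3)/2}$. This tends to zero because $(1+c_2)(1-s^2)<1$.

Hence there are realizations for which the mixture over the surviving vectors is within $o(1)$ of $\bar p$ in total variation. Let $A$ be the convex hull of these vectors and zero. Then $D^2\le2+2s$.

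With $i$ uniform on the survivors, consider the two priors $(u,a)=(\pm\eta a_i,a_i)$. Their estimands are $\pm\eta$. By symmetry of $\bar p$, the induced laws of $X$ are $o(1)$ apart. Lemma 4(i) gives $r_{\rm all}(\eta)\ge(1-o(1))\eta^2$, so $\liminf\Gamma\ge2/(1+s)$. Finally, let $c_2\downarrow c$ and $s\downarrow\sqrt{c/(1+c)}$. ∎

### B.6 Proof of Proposition 6

By scaling and Lemma 1, take $\epsilon=\sigma=1$. Identify $u$ and $X$ with the demeaned versions of $\theta$ and $\hat\theta$. The estimands $a'u$ fill the interval $[-g,h]$, where $h=\max_ku_k\ge0$ and $g=\max_k(-u_k)\ge0$. Note that $h^2+g^2\le\eta^2$. Let $v_1,\dots,v_K$ be the coordinate vectors.

**An undetectable group.** I first recall the threshold for detecting one nonzero mean (see Ingster and Suslina, 2003). Let $0<t\le T-\sqrt T$. Add $t$, or $-t$, to a coordinate chosen uniformly from at least $K-1$ coordinates with mean zero. This changes the law of $\hat\theta$ by $o(1)$ in total variation, uniformly in $t$.

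To see this, apply Lemma 4(ii) with $\ell_k=\exp(\pm t\hat\theta_k-t^2/2)$ and $L=\exp(t^2/2+t\sqrt T/2)$. The tail expectation equals $\mathbb P\{Z>\sqrt T/2\}$, and $L\le\exp((T-\sqrt T/2)^2/2)=o(K)$.

**Lower bounds.** For (i), take $t=\min\{\eta,T-\sqrt T\}$ and $\theta=\pm tv_k$ with $k$ uniform. The estimands $u_k$ equal $\pm t(1-1/K)$. Lemma 4(i) gives $r_{\rm all}(\eta)\ge(1-o(1))\min\{\eta,T\}^2$, uniformly in $\eta$. Proposition 1 gives $r_{\rm all}(\eta)\ge\eta^2/2$. The larger of $\min\{\eta,T\}^2$ and $\eta^2/2$ is $m_K(\eta)$.

For (ii), compare two priors:

- $\theta=\sqrt2\,Tv_1$, with estimand $u_1$;
- $\theta=\sqrt2\,Tv_1-(T-\sqrt T)v_k$, with estimand $u_k$ and $k$ uniform on $\{2,\dots,K\}$.

Their heterogeneity is at most $\sqrt2\,T$ and $\sqrt3\,T$, respectively. By Lemmas 1 and 4(i), uniformly over $\delta$,

$$\sqrt{r(\delta,\sqrt2\,T)}+\sqrt{r(\delta,\sqrt3\,T)}\ge(1+\sqrt2-o(1))\,T .$$

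The values of $\sqrt{m_K}$ at these two bounds are $T$ and $\sqrt{3/2}\,T$. At one of them, therefore, $r(\delta,\eta)/m_K(\eta)\ge\kappa^2-o(1)$.

**Noise in the extremes.** Write $x\vee y=\max\{x,y\}$. I claim that, uniformly over $\eta\ge1$ and $|u|\le\eta$,

$$\big\|\hat h\vee\bar T-h\vee\bar T\big\|_{L^2}=o(\eta),\tag{11}$$

and likewise for $g$. The errors $\zeta_k=X_k-u_k$ are centered normal with variance at most one. Thus $W=\max_k|\zeta_k|$ satisfies $\mathbb P\{W>T+s\}\le e^{-Ts}$, which gives $\|(W-T)_+\|_{L^2}\le\sqrt2/T$.

If $\eta\le\sqrt T$, the difference in (11) is at most $(W-T)_+$ in absolute value. If $\eta>\sqrt T$, let $S$ contain an index attaining $h$ and all indices with $u_k>\sqrt\eta$. Then $S$ has at most $\eta+1$ elements, and the absolute difference is at most

$$\max_{k\in S}|\zeta_k|+\sqrt\eta+(W-T)_+ .$$

This has $L^2$ norm $O(\sqrt\eta)=O(\eta T^{-1/4})$, which proves (11).

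Both nonlinear estimators below are 1-Lipschitz in each of $\hat h\vee\bar T$ and $\hat g\vee\bar T$. Since $m_K(\eta)\ge\eta^2/2$, (11) allows me to evaluate them at $(h,g)$. By symmetry, it suffices to bound $h$ minus the estimate.

**Upper bound in (i).** For $\eta\le T$, equal weights have excess risk $(1-1/K)\eta^2$. For $\eta\ge T$, put $B=\bar T\vee(\eta/\sqrt2)$ and use $(\hat h-B)_+-(\hat g-B)_+$. Since $h+g\le\sqrt2\,\eta\le2B$,

$$h-(h-B)_++(g-B)_+\le B=(1+o(1))\sqrt{m_K(\eta)} .$$

**Upper bound in (ii).** Let $\phi(x)=\min\{x,1\}\vee(x/\sqrt2)$. This function is nondecreasing, and $\bar T\phi(\eta/\bar T)\le(\bar T/T)\sqrt{m_K(\eta)}$. After rescaling by $\bar T$, it suffices to prove

$$h-f(h)+f(g)\le\kappa\,\phi\big(\sqrt{h^2+g^2}\big),\qquad h,g\ge0.\tag{12}$$

The slope of $f$ on $[1,\sqrt2]$ lies between $0.79$ and $0.80$, so $f$ is concave on $[1,\infty)$. There are three cases.

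1. Suppose $g\le1$. The left side of (12) is $h-f(h)$. This equals $h$ on $[0,1]$, is at most $\kappa$ on $[1,\sqrt2]$, and equals $\kappa+(h-\sqrt2)/2\le\kappa h/\sqrt2$ thereafter. It is therefore at most $\kappa\phi(h)$.

2. Suppose $g\ge1$ and $h\ge\sqrt2$. By concavity, $f(g)-f(h)\le(g-h)/2$. The left side is at most $(h+g)/2\le\sqrt{(h^2+g^2)/2}$.

3. Suppose $g\ge1$ and $h\le\sqrt2$. The number $\kappa/\sqrt6\approx0.44$ lies between the two slopes of $h-f(h)$ at $h=1$. The number $\kappa/\sqrt3\approx0.63$ lies between the two slopes of $f$ at $\sqrt2$. Hence

$$h-f(h)\le1+\frac\kappa{\sqrt6}(h-1),\qquad f(g)\le\sqrt2-\kappa+\frac\kappa{\sqrt3}(g-\sqrt2).$$

In the third case, the constant terms cancel in the sum by the definition of $\kappa$. What remains is $\kappa(h/\sqrt6+g/\sqrt3)\le\kappa\sqrt{(h^2+g^2)/2}$. This proves (12).

Together with (i) and the lower bound, (12) gives the limit $\kappa^2$. Finally, $r(\hat\tau^*,\eta)=(1-1/K)\eta^2$ and $\sup_{\eta\ge1}\eta^2/m_K(\eta)=2$, which gives the claim about $\hat\tau^*$. ∎
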